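# The Cost of Nested Joint Constraints in Electric Vehicle Smart Charging

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many rounds of incentives are needed to coordinate a large population of electric vehicles over $n$ time slots when each vehicle is subject to $h$ nested joint constraints, as in a radial grid. The vehicles have strongly convex quadratic costs and arbitrary compact convex charging sets, and the controller learns about them only through their optimal responses. For $h=n^{o(1)}$, and schedules and equilibrium prices bounded by $n^{5h}$, we prove that the worst-case number of rounds needed for constant accuracy lies between $n^{(1/3-o(1))h}$ and $n^{(1+o(1))h}$. The lower bound holds with identity cost matrices, even for randomized controllers that address and observe each vehicle individually. The upper bound is independent of the population size, the number of buses and the cost parameters. We also prove polynomial lower bounds for radial grids with a polylogarithmic horizon, and for a single joint constraint with polylogarithmic plug-in durations. All our lower bounds are asymptotic and use specially constructed polytopic charging sets.

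## 1 Introduction

In semi-decentralized smart charging, a control unit announces prices, the plug-in electric vehicles (PEVs) compute their preferred schedules, and the resulting demand is used to revise the prices [2, 3]. The vehicles never disclose their constraints. The basic measure of performance is the number of rounds needed to approach an equilibrium.

Grammatico [1] studies this process for heterogeneous agents with strongly convex quadratic costs and general convex constraints, and obtains exponential convergence at a rate independent of the population size. He closes by asking for a control law that also enforces joint constraints, such as line limits. Convergent laws for that task are available [4, 5, 6]. We address the quantitative question: does fast, size-independent convergence survive the joint constraints of a distribution grid?

For one constraint on the total demand, it does. The price has only $n$ components, so a cutting-plane method needs $O(n\log(1/\varepsilon))$ rounds for any population [7, 8]. A radial grid, however, has many constraints, and they are nested: a vehicle sits behind a transformer, which sits behind a feeder, which sits behind a substation. Running one price search inside another multiplies the number of rounds at every level. Since each vehicle faces only $h$ multiplier vectors, one may hope that adjusting all levels together costs a number of rounds polynomial in $n$ and $h$.

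Our main contribution is to show that this is impossible. In the worst case, every level multiplies the number of rounds by a power of $n$, whichever response-based controller is used. A second construction shows that short horizons on radial grids, and short stays at a single bus, do not lead to polylogarithmic bounds either.

The closest earlier lower bounds concern parallel convex optimization. Nemirovski [9] showed that about $n^{1/3}$ rounds are needed in dimension $n$, even with polynomially many queries per round. Bubeck et al. [10] raised this to about $n^{1/2}$; see also [11]. Chains of hidden directions that alternate between several parties are used in [12, 13]. We borrow from these works the random hidden directions and the comparison with a truncated instance. Their chains are no longer than the dimension of the variable held by one party. Ours has length $n^{\Omega(h)}$, although every agent has only $n$ variables.

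Dong et al. [14] minimize sums of low-dimensional convex functions with a nearly optimal total number of queries. Their lower bound, divided among simultaneous queries, gives only $n\log(1/\varepsilon)$ rounds. Interior-point methods need a number of iterations of the order of the square root of the total dimension, up to logarithms [14, 15]. We are not aware of an earlier lower bound for tree-structured convex problems that is exponential in the depth and holds for arbitrary response-based methods.

The difficulty is that hiding a constraint requires slack, and slack amplifies errors. A long chain of hidden constraints is therefore exponentially ill-conditioned in its length. We overcome this by routing the chain through a small, secret set of branches. On those branches a further constraint can be hidden, which prevents the amplification from compounding.

Sect. 2 formulates the problem, and Sect. 3 states the results. Sect. 4 constructs the worst-case fleets. Sects. 5 and 6 give conclusions and open questions. The Appendix contains the proofs.

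**Basic Notation**

$\|\cdot\|$ is the Euclidean norm, $\|y\|_Q^2:=y^\top Qy$, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. We write $(t)_+:=\max\{t,0\}$. For a closed convex set $\mathcal C$, $\iota_{\mathcal C}$ is its indicator function and $\mathrm N_{\mathcal C}$ its normal cone. The convex conjugate of $f$ is $f^*$. The height of a node in a complete tree is its distance from the leaves.

## 2 Semi-decentralized Smart Charging with Nested Joint Constraints

### 2.1 Problem Statement

There are $N$ agents. Agent $i$ selects a schedule in $\mathcal U^i\subset\mathbb R^n$, where negative entries represent discharging. Its optimal response to a price $\rho$ is
$$u^{i\star}(\rho):=\arg\min_{y\in\mathcal U^i}J^i(y,\rho).$$
We use the agent model of [1].

**Standing Assumption 1** *Convex agents.* Each $\mathcal U^i$ is nonempty, compact and convex, and $J^i(y,\rho)=\frac12y^\top Q^iy+(c^i+\rho)^\top y$ with $Q^i\succ0$. □

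The buses form a tree with root $o$, and agent $i$ is attached to bus $v(i)$. Let $\mathcal N_v$ be the set of agents attached to $v$ or to its descendants. The joint constraints are
$$x_v:=\frac1N\sum_{i\in\mathcal N_v}u^i\in\mathcal C_v\qquad\text{for every bus }v,\tag{1}$$
with $\mathcal C_v$ closed and convex. A *line limit* is the case $\mathcal C_v=\{x:-b_v\le x\le b_v\}$. The *depth* $h$ is the largest number of buses on a path starting at the root.

The price of energy is $\mathcal P(x):=a(d+x)+b$, with $a>0$ and $d,b\in\mathbb R^n$. We write $v^-$ for the parent of $v$.

**Definition 1** *Equilibrium.* Prices $(\bar\rho_v)$ form an equilibrium if the schedules $\bar u^i:=u^{i\star}(\bar\rho_{v(i)})$ satisfy (1) and
$$\bar\rho_o-\mathcal P(\bar x_o)\in\mathrm N_{\mathcal C_o}(\bar x_o),\qquad \bar\rho_v-\bar\rho_{v^-}\in\mathrm N_{\mathcal C_v}(\bar x_v)\quad(v\ne o).$$
□

**Standing Assumption 2** *A priori bound.* A number $R\ge1$ is known such that $\mathcal U^i\subseteq\mathbb B_R$ for all $i$, and some equilibrium has all its prices in $\mathbb B_R$. □

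The *error* of a collection of schedules is
$$\mathcal E:=\frac1N\sum_{i=1}^N\|u^i-\bar u^i\|^2_{Q^i}.$$

### 2.2 On the Relation of the Equilibrium with a Convex Program

The conditions in Definition 1 are the optimality conditions of
$$\min_{u^i\in\mathcal U^i}\ \frac1N\sum_iJ^i(u^i,0)+\frac a2\|x_o\|^2+(ad+b)^\top x_o\qquad\text{subject to (1)}.\tag{2}$$
In particular, the equilibrium schedules are unique.

To write the dual problem, set $H_v:=\iota_{\mathcal C_v}$ for $v\ne o$, and $H_o(x):=\iota_{\mathcal C_o}(x)+\frac a2\|x\|^2+(ad+b)^\top x$. Define
$$\mathcal A_v(q):=\frac1N\sum_{v(i)=v}u^{i\star}(q),\qquad \Phi_v(q):=-\frac1N\sum_{v(i)=v}\min_{y\in\mathcal U^i}J^i(y,q).$$
Then $\Phi_v$ is convex and $\nabla\Phi_v=-\mathcal A_v$. With $\rho_{o^-}:=0$, the dual objective is
$$F(\rho):=\sum_v\big[\Phi_v(\rho_v)+H_v^*(\rho_v-\rho_{v^-})\big].\tag{3}$$

**Lemma 1** The optimal responses to any prices $\rho$ satisfy $\mathcal E\le2\,(F(\rho)-F(\bar\rho))$. □

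### 2.3 Information Structure

The control unit knows the grid, $\mathcal P$, $R$ and the number of agents at each bus. Its memory and computing power are unrestricted.

**Definition 2** *Controllers.*

- In each round, a *price controller* sends one price $q_v$ to each bus and observes $\mathcal A_v(q_v)$.
- In each round, a *response controller of width $K$* sends each agent up to $K$ strictly convex functions on $\mathbb R^n$ and observes their minimizers over $\mathcal U^i$. It knows the cost functions and may be randomized.

After its last round, the controller sends a final price to each bus, or a final function to each agent. The error is evaluated at the responses. □

A response controller can simulate any price controller. It can also simulate agents that keep internal states and take proximal or projected-gradient steps. The class therefore includes forward–backward, Douglas–Rachford and ADMM schemes with any gains and preconditioners.

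## 3 The Number of Rounds Is Exponential in the Depth

We call a fleet *unit* if $Q^i=I$ and $c^i=0$ for all $i$, $\mathcal P(x)=x$, and every $\mathcal U^i$ is a polytope in $[-1,1]^n$. Without joint constraints, the Krasnoselskij law of [1] converges on all unit fleets with one universal contraction factor. Our main result shows what nested line limits do to these fleets.

**Theorem 1** (Lower bound in the depth) *Let $n\ge2$ and $h\ge1$ be such that*
$$D:=\left\lfloor\frac{n^{1/3}}{500\,(h\ln n)^{2/3}}\right\rfloor\ge2 .$$
*There is a grid of depth $h$, with line limits and at most $n^{2h}$ agents, with the following property. For every response controller of width $n^h$ that uses at most $D^h$ rounds, there is a unit fleet satisfying Standing Assumption 2 with $R=n^{5h}$ on which $\mathcal E\ge1$ with probability at least $1-n^{-h}$.* □

The opposite bound follows by nesting the center-of-gravity method and using the accuracy certificates of [7]. These tools are standard. We give the details to show that no dependence on the size of the grid arises.

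Let $\nu_v:=|\mathcal N_v|/N$. Replacing $\mathcal C_v$ by $\mathcal C_v\cap\mathbb B_{\nu_vR}$ preserves the feasible schedules and every equilibrium. We make this replacement in the algorithm and its analysis.

---

**Algorithm 1** $\mathrm{Clear}(v,p)$: prices for the subtree of $v$, given the upstream price $p$

Initialization: $\mathcal S_1:=\mathbb B_R$.

Iterate for $t=1,\dots,T$:

- Broadcast the centroid $q_t$ of $\mathcal S_t$ at bus $v$ and observe $\mathcal A_v(q_t)$.
- At the same time, run $\mathrm{Clear}(c,q_t)$ for all children $c$ of $v$. It returns prices $\rho^{c,t}$ and a flow $y^{c,t}$.
- Choose $y_t\in\partial H_v^*(q_t-p)$ and set $e_t:=y_t-\mathcal A_v(q_t)-\sum_cy^{c,t}$.
- If $e_t=0$, leave the loop. Otherwise set $\mathcal S_{t+1}:=\{q\in\mathcal S_t:e_t^\top(q-q_t)\le0\}$.

Choose convex weights $(w_t)$ that minimize $\max_{q\in\mathbb B_R}\sum_tw_te_t^\top(q_t-q)$. Return the $w$-averages of the prices $(q_t,(\rho^{c,t})_c)$ and of the flows $y_t$.

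---

**Theorem 2** (Upper bound in the depth) *Let $\varepsilon\in(0,1]$ and $T:=\lceil3n\ln(8hR^2/\varepsilon)\rceil$. Then $\mathrm{Clear}(o,0)$ is a deterministic price controller that uses at most $T^h$ rounds and achieves $\mathcal E\le\varepsilon$.* □

Taking $\varepsilon=1/2$ and comparing the two theorems gives the following.

**Corollary 1** *Let $T^\star(n,h)$ be the least number of rounds in which a controller achieves $\mathcal E<1$, with probability at least $2/3$, on all instances with horizon $n$, depth $h$ and $R=n^{5h}$. If $n\to\infty$ and $h=n^{o(1)}$, then*
$$n^{(1/3-o(1))h}\ \le\ T^\star(n,h)\ \le\ n^{(1+o(1))h}.$$
*This holds for price controllers and for response controllers of any width up to $n^h$.* □

*Remark 1* No response controller of width one can guarantee error $\varepsilon$ within $f(h)\,\big(n\ln(NR/\varepsilon)\big)^{C}$ rounds, for any function $f$ and constant $C$. To see this, fix $h>3C$ and let $n\to\infty$ in Theorem 1. In particular, no combination of Krasnoselskij–Mann and projected-gradient steps, as envisaged in [1, Sect. 6.6], has such a guarantee on radial grids. □

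The next result concerns two situations in which the interactions are especially local.

**Theorem 3** (Short horizons and short stays) *Fix $\eta\in(0,1/2)$. For each setting below there are arbitrarily large grids or horizons with the following property. Every response controller of width one that uses at most the stated number of rounds has $\mathcal E\ge1$, with probability at least $0.99$, on some unit fleet.*

1. *A radial grid with $V$ buses and line limits, horizon $n\le(\ln V)^{7/\eta}$ and $R=V^5$. The number of rounds is $V^{1/2-\eta}$.*
2. *A single bus with one line limit, horizon $n$ and $R=n^6$, where each vehicle is plugged in for at most $(\ln n)^{7/\eta}$ consecutive slots. The number of rounds is $n^{1/2-\eta}$.* □

*Remark 2* The exponent $1/2$ is the one that appears in interior-point iteration bounds for arbitrary linear coupling [15]. In the second setting, a vehicle interacts only with its neighbors in time. □

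*Remark 3* In the instances behind Theorems 1 and 3, at least half of the vehicles are far from their equilibrium schedules. The proofs also cover schedules formed by averaging past responses.

The instances have very tight line limits in some slots, and their charging sets are general polytopes, as allowed in [1]. We make no claim about fleets described only by power bounds and an energy target, or about protocols in which vehicles disclose their constraints. The constants are too large to give a numerical bound at day-ahead horizons. □

## 4 Worst-Case Fleets

### 4.1 A Tree of Private Constraints

Fix integers $D\ge2$, $\ell\ge32$ and $h,W,G\ge1$, and set $M:=DWG$. Consider the complete $M$-ary tree of height $h$, with root $o$ and $m\le2M^h$ nodes. The children of each internal node are divided into $D$ *stages*, and each stage into $W$ *groups* of $G$ children.

The *secrets* are the following independent, uniformly distributed objects:

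- for each node $v$, an input key $\xi_v$ and an output key $\zeta_v$ in $\{-1,1\}^\ell$;
- for each group, one *selected* child.

A *signal* is a vector $z=(s,z^{\rm in},z^{\rm out})\in\mathbb R^{1+2\ell}$ with $\|z^{\rm in}\|_\infty,\|z^{\rm out}\|_\infty\le s\le1$. We call $s$ its amplitude. Its *readings* at node $v$ are $\xi_v^\top z^{\rm in}/\ell$ and $\zeta_v^\top z^{\rm out}/\ell$, both in $[-s,s]$.

The variables of node $v$ are its own signal $z_v$ and one signal $\tilde z_c$ for each child $c$. The *public constraints* require that these vectors be signals, and that the amplitudes of the $\tilde z_c$ in each group sum to at most the amplitude of $z_v$.

At a fixed node $v$ we use the following notation:

- $s,\alpha,\omega$ are the amplitude, input reading and output reading of $z_v$.
- For $1\le j\le D$, the numbers $s_j,\alpha_j,\omega_j$ are the same quantities for $\tilde z_c$, read with the keys of $c$ and averaged over the $W$ selected children of stage $j$.
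- $s_0:=s$, $\omega_0:=\alpha$ and $\kappa:=1/(32D)$.

We use two families of *private constraints*.

**Family A** (for Theorem 1). Take $W=24D\ell$ and $G=400D$. With $s_{D+1}:=(s+\omega)/2$, impose
$$s_{j+1}\ge2\omega_j-s_j\qquad(0\le j\le D),\tag{4}$$
$$s_j-\alpha_j\le\kappa\,(s-s_j)\qquad(1\le j\le D).\tag{5}$$
At a leaf, impose only $(s+\omega)/2\ge2\alpha-s$.

**Family B** (for Theorem 3). Take $\ell=W/\kappa^2$ and $G=48D$. With $s_{D+1}:=s$ and $\alpha_{D+1}:=\omega$, impose
$$\omega_j-\alpha_{j+1}\le\kappa\,(s_j+s_{j+1}-2\omega_j)\qquad(0\le j\le D),\tag{6}$$
$$\sum_{j=1}^D(s_j-\alpha)_+\le\frac{s-\alpha}5.\tag{7}$$
At a leaf, impose only $\alpha-\omega\le2\kappa(s-\alpha)$.

The leaf constraints are the case $j=0$ of (4) and (6) for a node without stages. In both families the root also has the constraint $\alpha\ge1$. Let $\mathcal K_v$ be the polytope defined by all constraints of node $v$.

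In Family A, a correct output from one stage switches on the next stage through (4). Constraint (5) then forces that stage to receive almost exactly its input keys. The factor $\kappa$ keeps the errors from compounding over the $D$ stages. The constraint stays hidden because a response that is independent of the selection gives the selected children very little amplitude.

**Lemma 2** *Propagation.* In either family, there are points of the sets $\mathcal K_v$ with $\tilde z_c=z_c$ on every edge. Moreover, if points of the sets $\mathcal K_v$ satisfy $\|\tilde z_c-z_c\|_\infty\le\Delta$ on every edge, then the root has $\omega\ge1-m\Delta$. □

**Lemma 3** *Hiding.* Let $\delta:=e^{-\ell/8}$ in Family A and $\delta:=4e^{-W/12}$ in Family B. Consider a randomized procedure that initially does not know the secrets and runs for $D^h+1$ rounds. In each round it requests at most $2m^2K$ minimizers of continuous strictly convex functions over sets $\mathcal K_v$. With probability at least $1-2m^4K\delta$, all the minimizers obtained from $\mathcal K_o$ have $\omega\le1/2$. □

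### 4.2 Realization by Vehicles and Line Limits

We create one agent for each non-root node and $m^2$ identical agents for the root. A *block* consists of $2\ell+1$ time slots. The agent of node $v$ writes $z_v$ in one block and each $-\tilde z_c$ in a further block, and has zero demand elsewhere. Root agents write $-\tilde z_c/m^2$ in place of $-\tilde z_c$. Each charging set is thus an injective linear image of $\mathcal K_v$. Costs and pricing are those of a unit fleet.

Each line limit equals $\sigma:=1/(8m^4)$ in the slots declared *tight*, and equals $2$ in the others. We use two layouts.

*Radial layout.* The buses are the internal nodes, so the grid has depth $h$. Each agent is attached to its own node or, if that node is a leaf, to its parent. The horizon consists of two banks, numbered $0$ and $1$, of $M$ blocks each.

If $c$ is at distance $k$ from the root, then $z_c$ and $-\tilde z_c$ are written in bank $k\bmod2$, in the block given by the position of $c$ among its siblings. The root signal uses the first block of bank $0$. At each bus, the tight slots are those of the bank containing its children's signals.

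*Serial layout.* There is one bus. List the nodes as $v_1=o,v_2,\dots,v_m$ in depth-first preorder. The horizon consists of periods $0,\dots,m-1$, each with $hM$ blocks. An edge from $v_i$ to its child $v_k$ receives a block of its own in each of the periods $i,\dots,k-1$. There are enough blocks, because an edge that uses period $j$ starts at an internal node on the path from the root to $v_j$.

The parent writes in the first block of the edge, and the child in the last. For each $i<j<k$ we add a relay vehicle, which contains no secrets. It chooses any $z\in[-1,1]^{2\ell+1}$ and writes $z$ and $-z$ in the edge's blocks of periods $j-1$ and $j$, respectively. The root signal is written in period $0$, and all other periods are tight. Every vehicle uses at most two consecutive periods.

In both layouts there are at most $m+hMm\le m^2$ non-root agents, so $N\le2m^2$.

**Proposition 1** In either family and either layout, with horizon $n$, Standing Assumption 2 holds with $R=9nm^4$. For every response controller of width $K$ that uses at most $D^h$ rounds, there is a choice of the secrets for which $\mathcal E\ge1$ with probability at least $1-2m^4K\delta$. □

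## 5 Conclusion

For general convex fleets, the number of rounds needed to enforce nested joint constraints can be made independent of the population, the number of buses and the cost parameters. Its dependence on the nesting depth cannot be removed. In the range of Corollary 1, it is $n^{\Theta(h)}$, so nested price search is optimal up to a constant factor in the exponent.

## 6 Outlook: Sharp Exponents and Fixed Horizons

Three questions remain open. The first is the exact exponent per level, which lies between $1/3$ and $1$. The second is whether the factor $\ln^h(1/\varepsilon)$ in Theorem 2 can be replaced by $\ln(1/\varepsilon)$, uniformly in the size of the grid. The third concerns a fixed horizon and growing depth. Our constructions require $n$ to grow with $h$, so they do not exclude a number of rounds subpolynomial in the number of buses when $n$ is constant.

## Appendix

### Proof of Lemma 1

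Write $\Delta\rho_v:=\rho_v-\bar\rho_v$. By Definition 1, $\bar x_v\in\partial H_v^*(\bar\rho_v-\bar\rho_{v^-})$. In passing from $\bar\rho$ to $\rho$, the conjugate terms in (3) therefore increase by at least
$$\sum_v\bar x_v^\top(\Delta\rho_v-\Delta\rho_{v^-})=\sum_v\mathcal A_v(\bar\rho_v)^\top\Delta\rho_v .$$
Adding the changes of the $\Phi_v$ gives
$$F(\rho)-F(\bar\rho)\ge\frac1N\sum_i\Big[J^i(\bar u^i,\rho_{v(i)})-\min_{y\in\mathcal U^i}J^i(y,\rho_{v(i)})\Big].$$
By strong convexity, the $i$th bracket is at least $\frac12\|\bar u^i-u^{i\star}(\rho_{v(i)})\|^2_{Q^i}$. ∎

### Proof of Theorem 2

Set $\theta:=\varepsilon/(8hR^2)$. All returned flows lie in the respective sets $\mathcal C_v$, so $\|e_t\|\le2\nu_vR$. We first show that the weights satisfy
$$\max_{q\in\mathbb B_R}\sum_tw_te_t^\top(q_t-q)\le4\nu_vR^2\theta.\tag{8}$$

This is clear if some $e_t$ vanishes. Otherwise we use Grünbaum's theorem [16]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\operatorname{vol}\mathcal S_{T+1}<\theta^n\operatorname{vol}\mathbb B_R$.

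For every $q\in\mathbb B_R$, some point $q'\in(1-\theta)q+\theta\mathbb B_R$ is thus cut off at some step $t$. For that step,
$$e_t^\top(q_t-q)\le e_t^\top(q'-q)\le4\nu_vR^2\theta.$$
The minimax theorem now gives (8).

Let $F_v(p,\rho)$ be the sum of the terms of (3) over the subtree of $v$, with $\rho_{v^-}=p$. Let $g_v$ be the depth of this subtree. We claim that the output $(\rho,y)$ of $\mathrm{Clear}(v,p)$ satisfies
$$F_v(p',\rho')\ge F_v(p,\rho)-y^\top(p'-p)-4g_v\nu_vR^2\theta\tag{9}$$
for all $p'\in\mathbb R^n$ and all $\rho'$ with components in $\mathbb B_R$.

Assume (9) for the children of $v$, if there are any. Add those inequalities to the subgradient inequalities of $\Phi_v$ at $q_t$ and of $H_v^*$ at $q_t-p$. Since $\sum_c\nu_c\le\nu_v$, we obtain
$$F_v(p',\rho')\ge F_v\big(p,q_t,(\rho^{c,t})_c\big)-y_t^\top(p'-p)+e_t^\top(\rho'_v-q_t)-4(g_v-1)\nu_vR^2\theta .$$
Averaging with the weights $w_t$, and using convexity and (8), proves (9).

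At the root, take $p'=p=0$ and $\rho'=\bar\rho$. Then $F(\rho)-F(\bar\rho)\le\varepsilon/2$, and Lemma 1 gives $\mathcal E\le\varepsilon$. The children run simultaneously, so $\mathrm{Clear}(v,\cdot)$ uses at most $T^{g_v}$ rounds. ∎

### Proof of Lemma 2

Call the root *active*, and call a child active if it is selected and its parent is active. Set $z_v=(1,\xi_v,\zeta_v)$ at active nodes, $z_v=0$ elsewhere, and $\tilde z_c=z_c$. At an active node, all the amplitudes and readings in (4)–(7) equal $1$. At an inactive node, they all equal $0$. All constraints hold, which proves the first assertion.

We prove the second assertion by induction on the height $g$.

*Family A.* We show that every node of height $g$ satisfies
$$s-\omega\le8(s-\alpha)+E_g,\qquad E_0:=0,\quad E_g:=8D(E_{g-1}+16\Delta).\tag{10}$$
At a leaf, the private constraint gives $s-\omega\le4(s-\alpha)$, which implies (10).

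At an internal node, put $E':=E_{g-1}+16\Delta$. Replacing $z_c$ by $\tilde z_c$ changes the linear form $8\alpha-7s-\omega$ of a child by at most $16\Delta$. Averaging (10) over the selected children of stage $j$ and using (5), we get
$$s_j-\omega_j\le8(s_j-\alpha_j)+E'\le\frac{s-s_j}{4D}+E'.$$
Set $f_j:=s-s_j$. Constraint (4) reads $f_{j+1}\le f_j+2(s_j-\omega_j)$. Hence
$$f_1\le2(s-\alpha),\qquad f_{j+1}\le\Big(1+\frac1{2D}\Big)f_j+2E'\quad(1\le j\le D).$$
Since $(1+\frac1{2D})^D\le2$, it follows that
$$s-\omega=2f_{D+1}\le8(s-\alpha)+8DE',$$
which is (10). Finally, $E_h\le16(9D)^h\Delta\le m\Delta$, and the root has $s=\alpha=1$.

*Family B.* We show that
$$\alpha-\omega\le8\kappa(s-\alpha)+E_g,\qquad E_0:=0,\quad E_g:=2D(E_{g-1}+3\Delta).\tag{11}$$
This holds at the leaves. At an internal node, put $E':=E_{g-1}+3\Delta$ and $f_j:=(s_j-\alpha)_+$ for $0\le j\le D+1$.

Replacing $z_c$ by $\tilde z_c$ changes the linear form in (11) by at most $(2+16\kappa)\Delta\le3\Delta$. The averaged induction hypothesis and (6) give, respectively,
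$$\alpha-\omega_j\le(1+8\kappa)(\alpha-\alpha_j)+8\kappa f_j+E'\qquad(1\le j\le D),$$
$$\alpha-\alpha_{j+1}\le(1+2\kappa)(\alpha-\omega_j)+\kappa(f_j+f_{j+1})\qquad(0\le j\le D).$$
We chain these inequalities, starting from $\alpha-\omega_0=0$. The additive terms are nonnegative, and $(1+8\kappa)^D(1+2\kappa)^{D+1}\le e^{3/8}<2$. Therefore
$$\alpha-\omega\le2\Big[2\kappa(s-\alpha)+10\kappa\sum_{j=1}^Df_j+DE'\Big].$$
By (7), this implies (11). Finally, $E_h\le3(3D)^h\Delta\le m\Delta$, and again the root has $s=\alpha=1$. ∎

### Proof of Lemma 3

*Ranks.* Define $T_0:=1$ and $T_g:=D(T_{g-1}+1)+1$, so that $T_h\ge D^h+2$. We assign a time $\tau_v$ to each node, starting from $\tau_o:=0$. At a node $v$ of height $g\ge1$, put
$$r_j:=\tau_v+j(T_{g-1}+1)\qquad(0\le j\le D),$$
and give every child of stage $j$ the time $r_{j-1}+1$. At a leaf, put $r_0:=\tau_v$. The secrets and private constraints of a node of height $g$ receive the following deterministic ranks.

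| Object | Rank |
|---|---|
| Input key $\xi_v$ | $\tau_v$ |
| Output key $\zeta_v$ | $\tau_v+T_g$ |
| Selections in stage $j$ | $r_{j-1}$ in Family A, $r_0$ in Family B |
| Constraint $j$ of (4) or (6) | $r_j$ |
| Constraint $j$ of (5) | $r_{j-1}$ |
| Constraint (7), and the root constraint $\alpha\ge1$ | $r_0$ |

The keys in $\omega_j$ then have rank $r_j$, and the input keys of stage $j+1$ have rank $r_j+1$. The rank of $\zeta_v$ is one more than the largest constraint rank at $v$. Two facts follow.

(a) A constraint of rank $r$ depends only on secrets of rank at most $r+1$.

(b) Distinct constraint ranks at the same node differ by at least $2$.

Let $\mathcal F_t$ be generated by the random seed of the procedure and all secrets of rank at most $t$.

*One constraint.* We claim the following.

(c) Let $r\ge1$. An $\mathcal F_{r-1}$-measurable point that satisfies the public constraints violates a given private constraint of rank $r$ with probability at most $\delta$.

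We may assume $s>0$, since otherwise the point is zero. Consider an averaged reading of stage $j$ whose keys have rank at least $r$. Conditionally on $\mathcal F_{r-1}$ and the selections, it is a weighted sum of independent random signs. Its squared coefficients sum to at most $s_j^2/\ell$. By Hoeffding's inequality,
$$\Pr[\text{reading}>\theta s_j]\le e^{-\ell\theta^2/2}\qquad(\theta>0).\tag{12}$$
The same bound holds for the lower tail and for the readings of the node's own signal.

We also use the Chernoff bound
$$\Pr[Y>y]\le\exp\big((e-1)\mathbb EY-y\big)\tag{13}$$
for a sum $Y$ of independent variables in $[0,1]$. If a selection has rank at least $r$, then, conditionally on $\mathcal F_{r-1}$, the amplitude of the selected child divided by $s$ is such a variable. Its mean is at most $1/G$.

- Constraint (4) holds if $\omega_j\le s_j/2$, because $s_{j+1}\ge0$. By (12), this fails with probability at most $e^{-\ell/8}$.
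- Constraint (5) holds if $s_j\le\kappa s/3$, because $s_j-\alpha_j\le2s_j$. Apply (13) to $Y=Ws_j/s$, with $\mathbb EY\le0.06\,\ell$ and $y=\ell/4$. The failure probability is at most $e^{-\ell/8}$.
- Constraint (6) holds if $|\omega_j|\le\kappa s_j/2$ and $|\alpha_{j+1}|\le\kappa s_{j+1}/2$. By (12), this fails with probability at most $4e^{-W/8}$.
- Constraint (7) holds if $|\alpha|\le\kappa s/2$ and $\sum_{j=1}^Ds_j\le s/8$, since its left side is then at most $9s/64$. Apply (13) to $Y=W\sum_{j=1}^Ds_j/s$, with $\mathbb EY\le W/48$ and $y=W/8$. The total failure probability is at most $2e^{-W/8}+e^{-W/12}$.

This proves (c).

*The truncated run.* Run the procedure with the same seed, but compute the answers in round $t$ using only the public constraints and the private constraints of rank at most $t-1$. The resulting sets are compact and convex, and they contain the sets $\mathcal K_v$. By (a) and induction, the requests in round $t$ are $\mathcal F_{t-1}$-measurable and the answers are $\mathcal F_t$-measurable.

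Fix an answer of node $v$ in round $t$ and an omitted constraint of $v$, of rank $r\ge t$. By (b), the retained private constraints of $v$ have rank at most $r-2$. By (a), the answer is $\mathcal F_{r-1}$-measurable. By (c), it violates the omitted constraint with probability at most $\delta$.

The key $\zeta_o$ has rank $T_h>D^h+1$, so it is independent of all the answers. By (12), each root answer has $\omega>1/2$ with probability at most $e^{-\ell/8}\le\delta$.

There are at most $m$ rounds, $2m^2K$ answers per round, and $2D+2\le m$ such events per answer. With probability at least $1-2m^4K\delta$, none occurs. In that case, each truncated answer belongs to $\mathcal K_v$ and minimizes the requested function over a superset of $\mathcal K_v$. It is therefore the unique true answer. By induction on the rounds, the true and truncated runs coincide. ∎

### Proof of Proposition 1

*Flows and mismatches.* For the root, let $\tilde z_c$ denote the average over its $m^2$ agents.

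In the radial layout, consider the tight bank of a bus $v$. The total demand of its subtree in this bank has three parts: the terms $-\tilde z_c$, the children's signals $z_c$, and the total demands of the grandchildren's subtrees. For a grandchild that is a bus, the same bank is tight. A grandchild that is a leaf contributes zero.

In the serial layout, adding the total demands over all blocks of an edge cancels the relays and leaves $z_c-\tilde z_c$.

Thus, in both layouts, $z_c-\tilde z_c$ is $N$ times a signed sum of at most $m$ flows in tight blocks. The joint constraints imply
$$\|z_c-\tilde z_c\|_\infty\le Nm\sigma\le\frac1{4m}.\tag{14}$$

*Prices.* Take the points from the first assertion of Lemma 2, and let each relay carry the signal of its edge. All flows in tight slots vanish. In the radial layout this follows by induction from the leaves. All other flows have magnitude at most $1$. Every line inequality therefore has slack at least $\sigma$.

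The objective in (2) is nonnegative, and it is at most $n$ at this point. Hence (2) has optimal multipliers, and evaluating its Lagrangian at this point shows that their sum is at most $n/\sigma$. The corresponding equilibrium prices satisfy
$$\|\bar\rho_v\|\le\sqrt n+n/\sigma\le9nm^4.$$
All schedules have norm at most $\sqrt n$, so Standing Assumption 2 holds.

*Error.* At equilibrium the root agents have identical schedules. By (14) and Lemma 2, they have $\omega\ge3/4$.

The controller's rounds, together with its final message, form a procedure as in Lemma 3. With probability at least $1-2m^4K\delta$, all root responses have $\omega\le1/2$. Since $\|\zeta_o\|=\sqrt\ell$, each of them is at distance at least $\sqrt\ell/4$ from the equilibrium schedule. The same holds for their convex combinations. Root agents make up at least half of the fleet, so $\mathcal E\ge\ell/32\ge1$.

Averaging over the secrets gives one fixed choice for which the probability bound holds over the controller's seed alone. ∎

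### Proof of Theorem 1

Use Family A in the radial layout, with $\ell:=\lceil48h\ln n\rceil\le50h\ln n$. Then $M=9600D^3\ell$, and the number of slots used is
$$2M(2\ell+1)\le5M\ell=48000\,D^3\ell^2\le n.$$
We pad the horizon to $n$ with slots of zero demand and limit $2$.

Since $M\le n/160$, we have $m\le n^h/80$. It follows that $N\le n^{2h}$ and $9nm^4\le n^{5h}$. Finally, $\delta\le n^{-6h}$, so $2m^4K\delta\le n^{-h}$ for $K=n^h$. Proposition 1 gives the result. ∎

### Proof of Theorem 3

Use Family B with $h:=\lceil D^\eta\rceil$ and $W:=\lceil D^{2\eta}\rceil$, and let $D\to\infty$. Since $M=48D^2W$,
$$\ln m=(2+2\eta+o(1))\,h\ln D=o(W).$$
Thus $2m^4\delta\to0$, and $D^h\ge m^{(1-\eta)/2}$ for large $D$. Also,
$$2hM(2\ell+1)=O(D^{4+5\eta}),$$
which for large $D$ is at most $D^7\le h^{7/\eta}$.

In the radial layout, the number of buses satisfies $M^{h-1}\le V\le m$. Hence $V=m^{1-o(1)}$ and $h\le\ln V$. For large $D$, the horizon is at most $(\ln V)^{7/\eta}$, the price bound is $9nm^4\le V^5$, and $D^h\ge V^{1/2-\eta}$.

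In the serial layout, the horizon is $n=mhM(2\ell+1)=m^{1+o(1)}$. For large $D$, each stay lasts at most $2hM(2\ell+1)\le(\ln n)^{7/\eta}$ slots, the price bound is $9nm^4\le n^6$, and $D^h\ge n^{1/2-\eta}$.

Proposition 1 with $K=1$ proves both statements. ∎
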